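# A short proof of the convergence rates for sufficient reductions in abundant high-dimensional regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Cook, Forzani and Rothman (2012) on the convergence of estimated sufficient reductions as the sample size and the number of predictors grow. The proof rests on an exact identity for the leading eigenvectors of a matrix of fixed size and on second moments of the errors. Two of the original moment conditions drop out, and the rate is sharpened. The same argument gives the oracle rates for normal errors.

## 1. Introduction

A reduction $R:\mathbb R^p\to\mathbb R^d$ is sufficient for the regression of a response $Y$ on predictors $X\in\mathbb R^p$ if $Y$ and $X$ are independent given $R(X)$. Inverse regression is a standard route to such reductions. Its methods include sliced inverse regression [Li (1991)], minimum discrepancy estimation [Cook and Ni (2005)] and principal fitted components [Cook (2007), Cook and Forzani (2008)].

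The behavior of these methods for large $p$ depends on how information accumulates in the predictors. Johnson (2008) established root-$n$ consistency of principal fitted components for fixed $p$. Lin, Zhao and Liu (2018) showed that, under their conditions, sliced inverse regression is consistent only when $p/n\to0$. Cook, Forzani and Rothman (2012), hereafter CFR, studied *abundant* regressions, in which the signal grows with $p$, and showed that the reduction of a new observation can be estimated consistently even when $p$ exceeds $n$. Their main result is their Proposition 5.1, which gives a rate for a class of weighted estimators. Their Propositions 6.1 and 6.2 treat normal errors.

In this article we prove all three propositions by one argument, which has three ingredients. First, the estimated reduction is a function of an $r\times r$ matrix and an $r$-vector, with $r$ fixed, and the eigenvector equation expresses its error exactly in terms of these two objects. No expansion of an eigenvector or of an inverse is needed. Second, the square of the training noise is bounded by its trace, so no fourth moments arise. Third, the new observation is handled conditionally on the training sample, so no moments of the estimated weight matrix arise.

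The proofs of CFR are in a separate supplement, which we have not been able to consult, and we know of no other proof. Our comparison therefore rests on the account in their article. That account involves an asymptotic expansion of the estimated basis, a fourth-moment condition (W.2), a moment condition (S.2) on the weights and, for normal errors, the inverse Wishart moment formulas of von Rosen (1988). We use none of these, and none of CFR's lemmas.

The individual devices have precedents. The signal-plus-noise form of the fitted coefficients appears in Johnson (2008, Lemmas 2.2 and 2.3) for isotropic errors. Solving the eigenvector equation to identify an estimator up to a transformation is familiar in factor analysis [Bai (2003)]. Our Lemma A.1 contains an elementary case of the $\sin\theta$ argument of Davis and Kahan (1970), with the orthogonal alignment used by Yu, Wang and Samworth (2015). We prove it in full.

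Sections 2–4 describe the model, the estimators and the standing conditions. The main result is stated in Section 5, normal errors are considered in Section 6, and Section 7 contains a brief discussion. Complete proofs are in the Appendix; the main result needs only A.1 and A.2.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Stochastic orders of vectors and matrices refer to $\|\cdot\|$. The $j$th largest eigenvalue of a symmetric matrix is $\varphi_j(\cdot)$, and the smallest is $\varphi_{\min}(\cdot)$. Limits are taken as $n\to\infty$, with $p$ either fixed or growing, conditionally on the training responses. Dependence on $n$ and $p$ is usually suppressed.

## 2. Model

The training data follow the inverse regression model

$$
X_i=\mu+\Gamma\xi_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}
$$

Here $\Gamma\in\mathbb R^{p\times d}$ has rank $d$, the coordinates $\xi_i=\xi(Y_i)$ sum to zero, and the errors are independent and identically distributed with mean $0$ and variance $\Delta>0$. Let $\Xi$ and $e$ have rows $\xi_i^T$ and $\varepsilon_i^T$. The reduction to be estimated is

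$$
R(x)=(\Gamma^T\Delta^{-1}\Gamma)^{-1}\Gamma^T\Delta^{-1}(x-\mu).
$$

We evaluate it at a new observation $X_N=\mu+\Gamma\xi_N+\varepsilon_N$. The error $\varepsilon_N$ is a further independent copy, and $\xi_N$ is independent of all the errors.

## 3. Estimation

The user selects basis functions $f(Y)\in\mathbb R^r$, with $r\ge d$ fixed, and a symmetric weight matrix $\widehat W$ that may depend on the training sample. Let $F$ have the centered rows $f(Y_i)^T$, and assume $\Phi_n=F^TF/n>0$. Let $Z$ have rows $(X_i-\bar X)^T$, and set

$$
\widehat B=Z^TF(F^TF)^{-1},\qquad \widehat K=\Phi_n^{1/2}\widehat B^T\widehat W\widehat B\,\Phi_n^{1/2}.
$$

Let the columns of $\widehat V\in\mathbb R^{r\times d}$ be orthonormal eigenvectors for the $d$ largest eigenvalues of $\widehat K$, in decreasing order. With $\widehat\Gamma=\widehat B\Phi_n^{1/2}\widehat V$, the estimator is

$$
\widehat R(x)=(\widehat\Gamma^T\widehat W\widehat\Gamma)^{-1}\widehat\Gamma^T\widehat W(x-\bar X).
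$$

Neither $\widehat V$ nor $\widehat R$ changes when $\widehat W$ is multiplied by a positive scalar.

## 4. Standing conditions

### 4.1. Scaling

Let $W\ge0$ be the population weight matrix. As in CFR, $\Xi^TF$ has rank $d$, and the model is parameterized so that $n^{-1}\Xi^TF(F^TF)^{-1}F^T\Xi=I_d$ and $\Gamma^TW\Gamma$ is diagonal. The first constraint says that

$$
V=n^{-1}\Phi_n^{-1/2}F^T\Xi\quad\text{satisfies}\quad V^TV=I_d.
$$

### 4.2. Signal and noise

The signal rate $h=h(p)$ is positive, nondecreasing and $O(p)$. After ordering the columns of $\Gamma$, write

$$
G_h=\Gamma^TW\Gamma/h=\operatorname{diag}(g_1,\dots,g_d),\quad g_1\ge\dots\ge g_d,\qquad K=VG_hV^T.
$$

The noise is measured through $\rho=W^{1/2}\Delta W^{1/2}$ and

$$
\bar\rho=\operatorname{tr}(\rho)/p,\qquad \kappa^2=p/(nh),\qquad \sigma^2=\|\rho\|/h.
$$

Since $h=O(p)$, we have $n^{-1/2}=O(\kappa)$. The following conditions are in force throughout.

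- **(C.1)** $g_1=O(1)$ and $1/g_d=O(1)$.
- **(C.2)** $\bar\rho=O(1)$ and $\kappa=O(1)$.
- **(C.3)** $\xi_N=O_p(1)$.

Condition (C.1) follows from CFR's assumption that $G_h$ has a positive definite limit. Condition (C.2) is their (W.1) together with the first half of their (4.3). Condition (C.3) records the boundedness of the new coordinates, which is implicit in their requirement that the reduction be stable.

## 5. Weights that converge in spectral norm

### 5.1. Rates

The only condition on the weights is the following.

- **(S)** $\widehat W=W^{1/2}(I_p+S)W^{1/2}$, where $S$ is a symmetric function of the training sample and $\|S\|=O_p(\omega)$ with $\omega\to0$.

For $W>0$ this is CFR's (S.1). A singular $W$ is also allowed.

Two more quantities enter the statement. The first is the discrepancy caused by using $W$ in place of $\Delta^{-1}$:

$$
\nu=\{(\Gamma^TW\Gamma)^{-1}\Gamma^TW-(\Gamma^T\Delta^{-1}\Gamma)^{-1}\Gamma^T\Delta^{-1}\}\varepsilon_N.
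$$

The second is the orthogonal $d\times d$ matrix $\Theta$ obtained by replacing the singular values of $\widehat V^TV$ with ones. It depends on the data only through the training sample.

**Proposition 5.1.** *Assume* (S), *and let $\delta=\kappa^2+\sigma\kappa+\omega$.*

(i) *If $S=0$, then $h^{-1}\mathrm E(\widehat K)=K+\kappa^2\bar\rho I_r$.*

(ii) $h^{-1}\widehat K-K=O_p(\kappa)+O_p(\omega)$.

(iii) *If also $\|\rho\|=O(h)$, then $\widehat R$ is defined with probability tending to one, and*

$$
\Theta^T\widehat R(X_N)-R(X_N)=\nu+O_p(\delta).
$$

(iv) *In the setting of* (iii), *suppose that $d=1$ or that $\min_{i\ne j}|g_i-g_j|$ is bounded away from zero. Choose the signs of the columns of $\widehat V$ so that $\widehat V^TV$ has nonnegative diagonal. Then*

$$
\widehat R(X_N)-R(X_N)=\nu+O_p(\delta).
$$

CFR's remainder is $O_p(\kappa)+O_p(\psi)+O_p(\omega)$, where $\psi=\|\rho\|_F/(h\sqrt n)$. Since $\kappa$ and $\sigma$ are bounded in (iii) and (iv), we have $\delta=O(\kappa+\omega)$. Their bound follows, and the term in $\psi$ is not needed. We do not require $\kappa\to0$.

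Conclusion (ii) is printed in CFR with $h^{-1}(\widehat K-K)$ on the left. The matrix $K$ already contains the factor $h^{-1}$, so the form above is the intended one.

### 5.2. Alignment of coordinates

CFR state their conclusion without mentioning signs or rotations. A sign convention is always needed, since changing the sign of a column of $\widehat V$ changes the sign of a coordinate of $\widehat R$. When the $g_j$ are tied, signs are not enough, as the following example shows.

Let $d=r=2$, $\xi=f$ and $\Phi_n=I_2$, so that $V=I_2$ and $\Theta=\widehat V^T$. Take normal errors, $\widehat W=W=\Delta=I_p$, $\Gamma^T\Gamma=pI_2$, $h=p$ and $\xi_N=(1,0)^T$, and let $n,p\to\infty$. Then $\nu=0$, all the remainders tend to zero, and $R(X_N)\to\xi_N$ in probability.

Here $\widehat K=\widehat B^T\widehat B$, where $\widehat B-\Gamma$ has independent $N(0,1/n)$ entries. The law of $\widehat K$ depends on $\Gamma$ only through $\Gamma^T\Gamma=pI_2$, and so it is invariant under orthogonal conjugation. The eigenvalues of $\widehat K$ are almost surely distinct, and its leading eigenspace therefore makes a uniformly distributed angle $\theta$ with the first axis. By (iii), the first coordinate of $\widehat R(X_N)$ has absolute value $|\cos\theta|+o_p(1)$. Thus $\widehat R(X_N)-R(X_N)$ does not tend to zero under any choice of signs.

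So the unrotated statement holds as in (iv), and in general it must be read as in (iii). Nothing is lost for dimension reduction, because $\Theta^T\widehat R$ and $\widehat R$ carry the same information.

## 6. Normal errors

Suppose now that the errors are normal and that $\Xi=F\beta^T$ for some $\beta\in\mathbb R^{d\times r}$. Take $W=\Delta^{-1}$, so that $\rho=I_p$ and $\nu=0$. Let $m=n-r-1$, and let $\widehat\Delta$ be the residual covariance matrix, with divisor $m$, from the regression of $X$ on $f$ with an intercept. We consider two cases.

- **(a)** $\widehat W=\widehat\Delta^{-1}$, with $n>p+r+4$ and $\limsup p/n<1$. Put $k=m-p+1$.
- **(b)** $\Delta$ is diagonal and $\widehat W=\{\operatorname{diag}(\widehat\Delta)\}^{-1}$, with $n>r+5$. Put $k=m$.

Condition (S) can fail in both cases. However, the proof of Proposition 5.1 uses $S$ only through finitely many bilinear forms, and these remain small.

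**Proposition 6.1.** *In either case, with $c=m/(k-2)$:*

(i) $h^{-1}\mathrm E(\widehat K)=c(K+\kappa^2I_r)$.

(ii) $h^{-1}\{\widehat K-\mathrm E(\widehat K)\}=O_p(n^{-1/2})$.

(iii) *$\Theta^T\widehat R(X_N)-R(X_N)=O_p(\kappa)$. The matrix $\Theta$ may be omitted under the separation condition and sign convention of Proposition* 5.1(iv).

Case (a) is CFR's Proposition 6.2, and case (b) contains their Proposition 6.1. In case (a) the denominator of $c$ is $m-p-1$, which corrects the printed $n-p-1$.

## 7. Discussion

CFR call $\kappa^{-1}$ the oracle rate and suggest that their estimators may be unable to improve on it. With nonrandom weights, Proposition 5.1 gives a remainder $o_p(\kappa)$ whenever $\kappa\to0$ and $\sigma\to0$. For example, if $\widehat W=\Delta^{-1}$ is known and $h\asymp p$, the aligned error is $O_p\{n^{-1}+(np)^{-1/2}\}$. This improvement concerns the target centered and scaled in the training sample, as in Sections 2 and 4. We make no claim that it is optimal.

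For estimated weights, including the penalized likelihood and diagonal weights that CFR study, an application of Proposition 5.1 now requires only a bound in probability on $\|S\|$.

## Appendix: Proofs

We use Chebyshev's inequality and Weyl's inequalities. The latter state that, for symmetric $K$ and $D$,

$$
\varphi_j(K)+\varphi_{\min}(D)\le\varphi_j(K+D)\le\varphi_j(K)+\varphi_1(D).
$$

### A.1. An exact identity

**Lemma A.1.** *Let $V,\widehat V\in\mathbb R^{r\times d}$ have orthonormal columns, and let $C=VGV^T+D$ with $G$ and $D$ symmetric. Suppose that $C\widehat V=\widehat V\Lambda$, where $\Lambda$ is diagonal with entries at least $\lambda>0$. Let $T=\widehat V^TV$, and let $\Theta$ be obtained by replacing its singular values with ones. Then $\|T-\Theta\|\le\|D\|/\lambda$ and, for all $y\in\mathbb R^r$ and $t\in\mathbb R^d$,*

$$
\|\Lambda^{-1}\widehat V^Ty-\Theta t\|\le\lambda^{-1}\{\|y-VGt\|+2\|D\|\,\|t\|\}.
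$$

*Proof.* The transposed eigenvector equation is $\Lambda\widehat V^T=TGV^T+\widehat V^TD$. Multiplying it on the right by $V$ and by $Q=I_r-VV^T$ gives

$$
\Lambda T=TG+\widehat V^TDV,\qquad \Lambda\widehat V^TQ=\widehat V^TDQ. \tag{A.1}
$$

The first equation yields the identity

$$
\Lambda^{-1}\widehat V^Ty-Tt=\Lambda^{-1}\widehat V^T(y-VGt-DVt).
$$

The second yields $\|\widehat V^TQ\|\le\|D\|/\lambda$. Since $I_d-TT^T=(\widehat V^TQ)(\widehat V^TQ)^T$, each singular value $s$ of $T$ satisfies $0\le1-s\le(1-s^2)^{1/2}\le\|D\|/\lambda$. This bounds $\|T-\Theta\|$, and the identity then gives the last claim. ∎

### A.2. Proof of Proposition 5.1

*Step 1: Algebra.* Let $U=F(F^TF)^{-1/2}$ and $L=h^{-1/2}W^{1/2}$, and define

$$
A=L\Gamma,\qquad H=n^{-1/2}Le^TU,\qquad \bar z=L\bar\varepsilon,\qquad z=L\varepsilon_N.
$$

Then $A^TA=G_h$. The columns of $U$ are orthonormal and sum to zero, so (2.1) gives

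$$
M:=L\widehat B\Phi_n^{1/2}=AV^T+H,\qquad w:=L(X_N-\bar X)=A\xi_N+z-\bar z.
$$

Put $C=h^{-1}\widehat K=M^T(I_p+S)M$ and $\Lambda=\widehat V^TC\widehat V$, and let

$$
y=M^T(I_p+S)w,\qquad t=\xi_N+G_h^{-1}A^Tz.
$$

By the definitions of $\widehat R$ and $\nu$,

$$
\widehat R(X_N)=\Lambda^{-1}\widehat V^Ty,\qquad R(X_N)+\nu=t.
$$

Multiplying out gives the two quantities that appear in Lemma A.1:

$$
D:=C-K=VA^TH+H^TAV^T+H^TH+M^TSM, \tag{A.2}
$$

$$
y-VG_ht=H^TA\xi_N+H^Tz-VA^T\bar z-H^T\bar z+M^TSw. \tag{A.3}
$$

*Step 2: Second moments.* The $r$ columns of $H$ are mutually uncorrelated. Each of them, and also $\bar z$, has mean $0$ and variance $\rho/(nh)$. For any such vector $u$,

$$
\mathrm E\|u\|^2=\bar\rho\kappa^2,\qquad \mathrm E\|A^Tu\|^2\le\sigma^2\operatorname{tr}(G_h)/n.
$$

The vector $z$ has mean $0$ and variance $\rho/h$, and it is independent of the training sample. Hence $\mathrm E(\|J^Tz\|^2\mid J)\le\sigma^2\|J\|_F^2$ for any matrix $J$ determined by that sample. Chebyshev's inequality, applied conditionally in the last case, gives

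$$
H,\ \bar z=O_p(\kappa),\qquad A^TH,\ A^T\bar z=O_p(\sigma n^{-1/2}),\qquad J^Tz=O_p(\sigma\|J\|_F). \tag{A.4}
$$

In particular, $M=O_p(1)$.

We also have $\mathrm E(H)=0$ and $\mathrm E(H^TH)=\kappa^2\bar\rho I_r$, so taking expectations in (A.2) proves (i). In (A.2) the first three terms are $O_p(\kappa)$ and the last is $O_p(\omega)$, which proves (ii). From here on, $\sigma=O(1)$.

*Step 3: The weights.* The matrix $SM$ has $r$ columns and is $O_p(\omega)$. Applying (A.4) with $J=SM$, and using $A\xi_N-\bar z=O_p(1)$, we obtain

$$
M^TSM=o_p(1),\qquad M^TSM=O_p(\omega),\qquad M^TSw=O_p(\omega). \tag{A.5}
$$

The rest of the proof uses nothing else about $S$.

*Step 4: Conclusion.* Substitute (A.4) and (A.5) into (A.2) and (A.3), taking $J=H$ for the term $H^Tz$ and recalling that $n^{-1/2}=O(\kappa)$. The result is

$$
D=O_p(\delta),\qquad y-VG_ht=O_p(\delta).
$$

Taking $J=A$ shows that $t=O_p(1)$. Since $H^TH\ge0$, Weyl's inequality gives

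$$
\varphi_d(C)\ge g_d-2\|A^TH\|-\|M^TSM\|=g_d-o_p(1).
$$

With probability tending to one, therefore, Lemma A.1 applies with $G=G_h$ and $\lambda=g_d/2$. It gives $\widehat R(X_N)=\Theta t+O_p(\delta)$, which is (iii).

For (iv), take the $(i,j)$ entry of the first equation in (A.1). Since $|\Lambda_{ii}-g_i|\le\|D\|$ and $|T_{ij}|\le1$, we get $|(g_i-g_j)T_{ij}|\le2\|D\|$. Thus the off-diagonal entries of $T$ are $O_p(\delta)$. The rows of $T$ have length $1+O_p(\delta)$, because $T-\Theta=O_p(\delta)$, and $T_{ii}\ge0$. It follows that $T$, and hence $\Theta$, equals $I_d+O_p(\delta)$. ∎

### A.3. Proof of Proposition 6.1

Here $\sigma=h^{-1/2}=O(1)$. In both cases $k>4$ and $k\asymp n$, so $c=O(1)$.

Because $\Xi=F\beta^T$, the matrix $\widehat\Delta$ depends on $e$ only through its projection onto the orthogonal complement of $\operatorname{span}(1_n,F)$. By normality, $\Omega=m\Delta^{-1/2}\widehat\Delta\Delta^{-1/2}$ is a standard Wishart matrix with $m$ degrees of freedom, independent of $(M,w)$.

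Replace $\widehat W$ by $\widehat W/c$, which leaves $\widehat R$ and $\Theta$ unchanged, and use Steps 1 and 2 with this weight. Then

$$
I_p+S=(k-2)\Omega^{-1}\ \text{ in case (a)},\qquad I_p+S=(k-2)\{\operatorname{diag}(\Omega)\}^{-1}\ \text{ in case (b)}.
$$

The variable $s=(k-2)/\chi^2_k-1$ has mean $0$ and variance $2/(k-4)$. Let $a$ be a fixed unit vector.

In case (a), $1/(a^T\Omega^{-1}a)\sim\chi^2_k$. Indeed, by rotation we may take $a$ to be a coordinate vector. The quantity is then the residual sum of squares from regressing one of $p$ independent standard normal $m$-vectors on the others. Thus $a^TSa$ is distributed as $s$. In case (b), $a^TSa$ is a convex combination of variables distributed as $s$.

In both cases $\mathrm E(S)=0$ and $\mathrm E(a^TSa)^2\le2/(k-4)$. For unit vectors $a$ and $b$ we have

$$
4a^TSb=(a+b)^TS(a+b)-(a-b)^TS(a-b)
$$

and $\|a+b\|^2+\|a-b\|^2=4$. The triangle inequality in $L^2$ therefore gives $\mathrm E(a^TSb)^2\le2/(k-4)$.

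Now $M=O_p(1)$, and $w=O_p\{1+(p/h)^{1/2}\}$ because $\mathrm E\|z\|^2=p/h$. Conditioning on $(M,w)$, we obtain

$$
M^TSM=O_p(n^{-1/2}),\qquad M^TSw=O_p(n^{-1/2}+\kappa)=O_p(\kappa).
$$

So (A.5) holds with $\kappa$ in place of $\omega$, and Step 4 proves (iii).

For the original weight, $h^{-1}\widehat K=c(K+D)$. Since $\mathrm E(M^TSM)=0$, taking expectations in (A.2) proves (i).

Finally, the entries of $H$ are independent $N\{0,1/(nh)\}$ variables, so each entry of $H^TH$ has variance at most $2p/(nh)^2=O(1/n)$. The other terms of (A.2) have mean $0$ and are $O_p(n^{-1/2})$. This proves (ii). ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* **71** 135–171.

Cook, R. D. (2007). Fisher lecture: Dimension reduction in regression. *Statist. Sci.* **22** 1–26.

Cook, R. D. and Forzani, L. (2008). Principal fitted components for dimension reduction in regression. *Statist. Sci.* **23** 485–501.

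Cook, R. D., Forzani, L. and Rothman, A. J. (2012). Estimating sufficient reductions of the predictors in abundant high-dimensional regressions. *Ann. Statist.* **40** 353–384.

Cook, R. D. and Ni, L. (2005). Sufficient dimension reduction via inverse regression: A minimum discrepancy approach. *J. Amer. Statist. Assoc.* **100** 410–428.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7** 1–46.

Johnson, O. (2008). Theoretical properties of Cook's PFC dimension reduction algorithm for linear regression. *Electron. J. Stat.* **2** 807–828.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–327.

Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46** 580–610.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* **15** 97–109.

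Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* **102** 315–323.
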